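# Model Mixing and the Linearity of the Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Leung (2004) proved sharp oracle inequalities for exponentially weighted mixtures of least-squares estimators and of two-set positive-part James-Stein estimators. We give a simpler proof, for the same estimators and the same range of the tuning parameter.

For least squares, the mixture and its components are all logarithmic gradient estimators. At the critical tuning, the identity linking their risk estimates is just the linearity of the Laplacian. For shrinkage, the product rule and the monotonicity of a quadratic take its place. In both cases one application of $y\le e^{y-1}$ finishes the proof, for uniform and non-uniform priors alike. The resulting bounds are slightly stronger than the original ones.

# Chapter 1. Overview

When several regression models compete, their fits can be averaged with weights that decay exponentially in the estimated risks. Leung (2004) showed that this average does as well as the best model, up to a term logarithmic in that model's prior weight.

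The difficulty is that the fits and the weights depend on the same data. The established proofs compute the gain from averaging and the loss from data-dependent weights, and then compare the two. For least squares we will need neither quantity.

## 1.1 Problem Statement

Let $X\sim N_d(\theta,I)$. For a known variance $\sigma^2$, apply the results to $X/\sigma$, which multiplies each remainder term by $\sigma^2$.

Let $\mathcal M$ be a finite class of $M$ subsets of $\{1,\dots,d\}$. The prior weights are $\pi_m=e^{-C_m}$, where $C_m>0$ and $\sum_m\pi_m\le1$. Model $m$ has an estimator $\hat\theta^m$ and a score $s_m$. For $\beta>0$, the mixture is

$$
\hat\theta=\sum_m\hat\rho_m\hat\theta^m,\qquad
\hat\rho_m=\frac{w_m}{w},\qquad
w_m=\pi_me^{-\beta s_m},\qquad
w=\sum_mw_m. \tag{1.1}
$$

The risks are $r=\mathbb E|\hat\theta-\theta|^2$ and $r_m=\mathbb E|\hat\theta^m-\theta|^2$.

**Least squares.** With $P_m$ the orthogonal projection onto the coordinates in $m$,

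$$
\hat\theta^m=P_mX,\qquad s_m=|X-P_mX|^2+2\operatorname{tr}P_m-d. \tag{1.2}
$$

**Two-set shrinkage.** Here $3\le\#m\le d-3$. For each block $B\in\{m,m^c\}$, put $\nu_B=\#B-2$, $q_B=\sum_{i\in B}X_i^2$ and $\gamma_B=\nu_B/\max(\nu_B,q_B)$. Then

$$
\hat\theta^m_i=(1-\gamma_B)X_i\quad(i\in B),\qquad
s_m=\sum_{B\in\{m,m^c\}}(q_B-\nu_B)\gamma_B. \tag{1.3}
$$

This score is Leung's continuous risk estimate $\hat r^c_m$.

For $t>1$, let $\psi=\psi(t)$ be the positive solution of

$$
\psi e^{\psi+1}=t-1,\qquad\text{equivalently}\qquad \psi=\log\frac{t-1}{\psi}-1. \tag{1.4}
$$

Leung's main result consists of the following bounds, valid for every $\theta$.

| Components | General prior | Uniform prior $\pi_m=1/M$ |
|---|---|---|
| Least squares | $r<\min_m[r_m+4C_m]$ at $\beta=\frac14$ (his Theorem 3.6) | $r\le\min_mr_m+\psi(M)/\beta$ for $\beta\le\frac14$ (his Theorem 2.26) |
| Shrinkage | $r\le\min_m[r_m+1+8C_m]$ at $\beta=\frac18$ (his Theorem 3.9) | $r\le\min_mr_m+8\beta+4+\psi(M)/\beta$ for $\beta\le\frac18$ (his Theorem 2.49) |

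We prove all four. The proof also removes the terms $1$ and $8\beta$ from the second row, and extends the bounds involving $\psi$ to every prior.

## 1.2 Background

### 1.2.1 Least-Squares Estimators

The proof in Leung (2004), published in Leung and Barron (2006), has two stages.

The first stage expands Stein's (1981) unbiased risk estimate for the mixture into three terms: the average of the component estimates, a negative variance, and a term containing the gradients of the normalized weights. After these gradients are computed and recentred, the third term is found to be a multiple of the second. The same method underlies Dalalyan and Salmon (2012), Chernousova et al. (2013) and Mourtada et al. (2023). The short proof of Dalalyan (2023) perturbs the noise and passes to a limit instead, but it concerns fixed vectors and does not cover (1.2) or (1.3).

The second stage bounds the average of the component estimates through entropy. Obtaining $\psi$ takes a Fano-type decomposition and a further optimization.

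Our replacement for the first stage combines two classical ideas. Stein (1981) wrote the risk estimate of $X+\nabla\log f$ as $d+4\Delta\sqrt f/\sqrt f$. George (1986) combined such estimators by adding the functions $f$, and obtained minimaxity because sums of superharmonic functions are superharmonic; see Bhagwat et al. (2026) for recent work in that direction. Leung (2004, Section 4.1) notes that George's construction is the case $\beta=1/2$ of (1.1). Our observation is that $\beta=1/4$ adds the functions $\sqrt f$, on which Stein's Laplacian acts. To our knowledge, the oracle inequality has not been derived this way before.

In the second stage we clear the denominator of a ratio, a standard device in fractional programming (Dinkelbach, 1967). The constant $\psi$ has also appeared as a bound on softmax averages in Kim et al. (2021).

### 1.2.2 Shrinkage Estimators

For shrinkage, Leung adds a third-moment inequality to the first stage. Since the score (1.3) is biased, he also introduces a second set of weights and bounds the Kullback-Leibler divergence between the two sets. This is the source of the terms $1$ and $8\beta$, and our proof has no such step.

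The threshold $\beta\le1/8$ also occurs for fixed linear shrinkage in Dalalyan and Salmon (2012) and Chernousova et al. (2013). The covariance inequality behind it is the one we use, here as a case of Chebyshev's association inequality.

## 1.3 Outline

For least squares at $\beta=1/4$, the argument fits in a few lines. By (1.2), $\hat\theta^m=X+2\nabla w_m/w_m$, and therefore $\hat\theta=X+2\nabla w/w$. By Stein's formula, their unbiased risk estimates are $\hat r_m=d+4\Delta w_m/w_m=s_m$ and

$$
\hat r=d+\frac{4\Delta w}{w}=\sum_m\hat\rho_m\hat r_m .
$$

By convexity, for every model $k$,

$$
e^{\hat r/4}\le\sum_m\hat\rho_me^{\hat r_m/4}\le\frac1w\le\frac1{w_k}=e^{\hat r_k/4+C_k}.
$$

Taking logarithms and expectations gives $r\le r_k+4C_k$.

Chapter 2 proves $\hat r\le\sum_m\hat\rho_m\hat r_m$ from first principles, for both families and the full ranges of $\beta$. Chapter 3 sharpens the last step to obtain all the risk bounds. No outside result is needed.

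**A note on the notation.** We write $\nabla$, $\nabla\cdot$ and $\Delta$ for the gradient, divergence and Laplacian in the data $x$. Relations involving derivatives hold almost everywhere.

# Chapter 2. Risk Estimates for Mixtures

## 2.1 General Mixture

For $h:\mathbb R^d\to\mathbb R^d$, put

$$
S[h]=d+|h|^2-2\nabla\cdot h .
$$

**[2.1] THEOREM (Stein).** *Suppose that $h$ is locally Lipschitz, and that $h$ and its first derivatives grow at most polynomially. Then $\mathbb E|X-h(X)-\theta|^2=\mathbb E\,S[h]$.*

*Proof:* Expand the square. Integration by parts in $x_i$ against the normal density gives $\mathbb E(X_i-\theta_i)h_i=\mathbb E\,\partial_ih_i$. □

Write $g_m=X-\hat\theta^m$ and $g=X-\hat\theta$, so that

$$
w=\sum_mw_m,\qquad wg=\sum_mw_mg_m. \tag{2.2}
$$

Define $\hat r_m=S[g_m]$ and $\hat r=S[g]$. The routine growth conditions are checked in the Appendix, so $\mathbb E\hat r_m=r_m$ and $\mathbb E\hat r=r$.

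## 2.2 Mixing Least-Squares Estimators

Here $g_m=(I-P_m)x$. Hence $\hat r_m=s_m$ and $\nabla s_m=2g_m$.

**[2.3] PROPOSITION.** *For least squares with $0<\beta\le1/4$, we have $\hat r\le\sum_m\hat\rho_m\hat r_m$.*

*Proof:* Let $u$ be smooth and positive, and let $h=-\nabla u/(2\beta u)$. Then $\nabla\cdot h=-\Delta u/(2\beta u)+2\beta|h|^2$, so

$$
S[h]=d+\frac{\Delta u}{\beta u}+(1-4\beta)|h|^2. \tag{2.4}
$$

The choice $u=w_m$ gives $h=g_m$. By (2.2), the choice $u=w$ therefore gives $h=g$. Now $\Delta w/w=\sum_m\hat\rho_m\,\Delta w_m/w_m$ by linearity, and $|g|^2\le\sum_m\hat\rho_m|g_m|^2$ by convexity. □

*Remark:* The proof applies unchanged to arbitrary orthogonal projections $P_m$, the setting of Leung and Barron (2006). ◁

## 2.3 Mixing Shrinkage Estimators

### 2.3.1 Risk Estimates for the Components

The $i$th coordinate of $g_m$ is $a_i^mx_i$, where $a_i^m=\gamma_B\in[0,1]$ for the block $B$ containing $i$.

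**[2.5] LEMMA.** *For all $i$, $m$ and $k$,*

$$
\partial_is_m=2(a_i^m)^2x_i\qquad\text{and}\qquad \hat r_m-\hat r_k\le s_m-s_k+4 .
$$

*Proof:* Fix a block $B$ and drop the subscript from $\nu,q,\gamma$. The block contributes $\nu+2+\gamma^2q-2\nabla\cdot(\gamma x_B)$ to $\hat r_m$. The two cases are as follows.

| | $\gamma$ | $\nabla\cdot(\gamma x_B)$ | Contribution to $\hat r_m$ | Contribution to $s_m$ |
|---|---|---|---|---|
| $q<\nu$ | $1$ | $\nu+2$ | $q-\nu-2$ | $q-\nu$ |
| $q>\nu$ | $\nu/q$ | $\nu^2/q$ | $\nu-\nu^2/q+2$ | $\nu-\nu^2/q$ |

The last column is a $C^1$ function of $q$ with derivative $\gamma^2$, which proves the first claim.

The table also shows that $\hat r_m-s_m\in\{-4,0,4\}$. The value $4$ forces $|x|^2>d-4$, and the value $-4$ forces $|x|^2<d-4$. So no two models take these opposite values at the same $x$, which proves the second claim. □

### 2.3.2 Risk Estimate for the Mixture

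**[2.6] PROPOSITION.** *For two-set shrinkage with $0<\beta\le1/8$, we have $\hat r\le\sum_m\hat\rho_m\hat r_m$.*

*Proof:* For a function $u$ and a vector field $h$, the product rule gives

$$
u\,S[h]=u\,d-2\nabla\cdot(uh)+h\cdot(uh+2\nabla u).
$$

Sum this over the pairs $(u,h)=(w_m,g_m)$ and subtract the case $(w,g)$. By (2.2) the first two terms cancel, leaving

$$
\sum_mw_m\hat r_m-w\hat r=\sum_m(g_m-g)\cdot(w_mg_m+2\nabla w_m).
$$

By Lemma 2.5, the last factor has $i$th coordinate $w_mx_if(a_i^m)$, where $f(a)=a-4\beta a^2$. Put $a_i=\sum_m\hat\rho_ma_i^m$. Since $\sum_mw_m(a_i^m-a_i)=0$, the right side equals

$$
\sum_ix_i^2\sum_mw_m\,(a_i^m-a_i)\big(f(a_i^m)-f(a_i)\big).
$$

Every term is non-negative, because $f$ is increasing on $[0,1]$ when $\beta\le1/8$. □

# Chapter 3. The Cost of Model Complexity

## 3.1 Bounding the Combined Risk Estimate

One lemma handles the prior, the refinement by $\psi$, and the bias of the scores.

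**[3.1] LEMMA.** *Fix the data and a model $k$, and suppose that $\hat r_m-\hat r_k\le s_m-s_k+b$ for all $m$. Then*

$$
\sum_m\hat\rho_m\hat r_m\le\hat r_k+\frac c\beta
\qquad\text{whenever}\qquad
c\,e^{c+1-\beta b}\ge\frac1{\pi_k}-1 .
$$

*Proof:* Put $t_m=\beta(s_m-s_k)$ and $y_m=\beta(\hat r_m-\hat r_k)-c$. As $\hat\rho_m$ is proportional to $\pi_me^{-t_m}$, the claim is that $\sum_m\pi_me^{-t_m}y_m\le0$.

We have $y_k=-c$, and $y_m\le e^{y_m-1}\le e^{t_m+\beta b-c-1}$ for $m\ne k$. Hence

$$
\sum_m\pi_me^{-t_m}y_m\le-\pi_kc+(1-\pi_k)e^{\beta b-c-1}\le0. \qquad\square
$$

## 3.2 Risk Bounds

We use the inequality $ce^c\ge e^c-1$, which is a rearrangement of $1-c\le e^{-c}$.

**[3.2] THEOREM (Least-Squares Mixture).** *For $0<\beta\le1/4$ and every $\theta$,*

$$
r\le\min_k\Big[r_k+\frac{\psi(1/\pi_k)}\beta\Big]<\min_k\Big[r_k+\frac{C_k}\beta\Big].
$$

*Proof:* Combine Proposition 2.3 with Lemma 3.1 for $b=0$ and $c=\psi(1/\pi_k)$, and take expectations. This $c$ is less than $C_k$, because $e^{C_k}-1=ce^{c+1}>e^c-1$. □

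**[3.3] THEOREM (Two-Set Shrinkage Mixture).** *For $0<\beta\le1/8$ and every $\theta$,*

$$
r\le\min_k\Big[r_k+\frac{C_k}\beta\Big]
\qquad\text{and}\qquad
r\le\min_k\Big[r_k+4+\frac{\psi(1/\pi_k)}\beta\Big].
$$

*Proof:* By Lemma 2.5, we may take $b=4$ in Lemma 3.1. The choice $c=C_k$ is allowed, since $ce^{c+1-4\beta}\ge ce^c\ge e^c-1$. The choice $c=\psi(1/\pi_k)+4\beta$ is allowed by (1.4). Combine each with Proposition 2.6 and take expectations. □

Setting $\beta=1/4$ and $\beta=1/8$, respectively, gives the general-prior bounds of Section 1.1. Setting $\pi_k=1/M$ gives the uniform-prior bounds.

*Remark:* Leung's uniform-prior theorems contain two further assertions, and both follow. The first is the corresponding bound on $\hat r$ in terms of $\min_k\hat r_k$, which we obtained before taking expectations. The second is that $\psi(M)\le\max\{K,\log\frac{M-1}K-1\}$ for each $K>0$. This holds because $\psi(M)>K$ implies $\psi(M)<\log\frac{M-1}K-1$, by (1.4). ◁

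# Chapter 4. Discussion

## 4.1 Bayesian Considerations

The least-squares estimator is $X+\nabla\log p_m$ for the pseudo-marginal density $p_m=e^{-\hat r_m/2}$. The mixture is $X+\nabla\log p$, where

$$
p=\Big(\sum_m\pi_m\,p_m^{2\beta}\Big)^{1/(2\beta)} .
$$

Bayes' rule is linear in $p$, which singles out $\beta=1/2$. Stein's formula applies a linear operator to $\sqrt p$, which singles out $\beta=1/4$. This accounts for the factor of two between the Bayes weights and the weights in the oracle inequality. It also explains the exact cancellation in the earlier proofs.

## 4.2 Concluding Remarks

Apart from integration by parts, the least-squares theorem rests on Proposition 2.3 and Lemma 3.1 alone. The shrinkage theorem uses the same lemma with $b=4$. The three-term risk formula, the orthogonality lemma, the entropy identities and the comparison between two sets of weights are no longer needed. Like the original proof, this one makes no claim for $\beta$ above the stated thresholds.

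# Appendix. Growth Conditions

We check the hypotheses of Theorem 2.1. In both families, $g_m$ is locally Lipschitz and $|g_m|\le|x|$.

For least squares, the Jacobian of $g_m$ is $I-P_m$. For shrinkage it is block diagonal, and each block is either $I$ or $\gamma_B(I-2x_Bx_B^{\mathsf T}/q_B)$. In every case its operator norm is at most $1$.

Each score is $C^1$ with $|\nabla s_m|\le2|x|$. Thus $|\nabla w_m|\le2\beta|x|w_m$, and summing gives $|\nabla w|\le2\beta|x|w$. It follows that $g=w^{-1}\sum_mw_mg_m$ is locally Lipschitz, with $|g|\le|x|$ and $|\partial_ig|\le1+4\beta|x|^2$.

# Bibliography

- Bhagwat, P., Strawderman, W. E., and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.
- Chernousova, E., Golubev, Y., and Krymova, E. (2013). Ordered smoothers with exponential weighting. *Electronic Journal of Statistics*, **7**:2395–2419.
- Dalalyan, A. S. (2023). Simple proof of the risk bound for denoising by exponential weights for asymmetric noise distributions. arXiv:2212.12950.
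- Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Annals of Statistics*, **40**(4):2327–2355.
- Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, **13**(7):492–498.
- George, E. I. (1986). Minimax multiple shrinkage estimation. *Annals of Statistics*, **14**:188–205.
- Kim, H., Papamakarios, G., and Mnih, A. (2021). The Lipschitz constant of self-attention. In *International Conference on Machine Learning*. arXiv:2006.04710.
- Leung, G. (2004). *Improving Regression through Model Mixing*. PhD dissertation, Yale University.
- Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, **52**(8):3396–3410.
- Mourtada, J., Vaškevičius, T., and Zhivotovskiy, N. (2023). Local risk bounds for statistical aggregation. arXiv:2306.17151.
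- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, **9**:1135–1151.
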